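\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}

\title{Uniformly Optimal Bayesian Stopping for Consistent LLM Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive self-consistency samples an LLM until its most likely answer can be named with confidence $1-\delta$. When the sorted answer probabilities are known, Huang, Ma and Zhou showed that a posterior based on the two largest answer counts ($L=3$) stops at the same rate as the exact posterior, for a fixed distribution as $\delta\to0$. We prove a non-asymptotic optimality theorem whose constants depend on neither the distribution nor the number of answers. The least expected cost $\OPT$ of any $\delta$-correct policy is determined, with its leading constant, by two explicit equations that involve the whole tail of the distribution. Every $L$-aggregated rule with $L\ge3$ uses at most $(1+C/\sqrt{\log(1/\delta)})\,\OPT+1/p_1$ samples on average, where $p_1$ is the probability of the mode and $C$ is universal. The same bound holds for a new rule that uses only the $L=3$ state, has error probability at most $\delta$, and takes constant time per sample.
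\end{abstract}

\section{Introduction}

Self-consistency improves the accuracy of a large language model (LLM) by sampling several responses and returning the most frequent answer \citep{wang}. Each response has a cost, so Adaptive Self-Consistency (ASC) stops as soon as the vote is convincing \citep{aggarwal}. The underlying statistical task is to identify the mode of the answer distribution, with error probability at most $\delta$, from as few samples as possible.

\citet{hmz} studied this task when the sorted probabilities $p_1>p_2\ge\cdots\ge p_K$ are known but the answers they belong to are not. Their $L$-aggregated rule conditions on the $L-1$ largest counts and stops, at a time $n^{\star,L}$, when the posterior probability of the leader reaches $1-\delta$. Their main theorem states that, for a fixed prior $\pi=(p_k)_{k=1}^K$,
\begin{equation}\label{eq:source}
\lim_{\delta\to0}\frac{\EE[n^{\star,2}]}{\log(1/\delta)}=\frac1{\KL(p_1\|p_2)},\qquad
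\lim_{\delta\to0}\frac{\EE[n^{\star,L}]}{\log(1/\delta)}=\frac1{(p_1-p_2)\log(p_1/p_2)}\quad(L\ge3),
\end{equation}
where $\KL$ is the divergence between Bernoulli distributions. Thus $L=3$ matches the exact posterior in this limit.

In that limit, however, every answer beyond the second becomes irrelevant. The proof of \eqref{eq:source} for $L\ge3$ takes $\delta=o(\exp(-K^{1+\epsilon}))$, whereas aggregation was introduced to handle large $K$. When many wrong answers compete for second place, \eqref{eq:source} can understate the cost by an arbitrarily large factor (Example~\ref{ex:flat}). It then says neither what the optimal cost is nor whether two counts suffice to attain it.

We answer both questions. Our contributions are as follows.
\begin{itemize}
\item[(i)] \textbf{Sharp Sample Complexity for Every Prior}. We define a characteristic time $T$ by two scalar equations. The least expected cost of a $\delta$-correct policy equals $T$ up to a relative error $O(1/\sqrt{\log(1/\delta)})$ and an additive error $1/p_1$, with a universal implied constant.
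\item[(ii)] \textbf{Uniform Optimality of $L=3$}. Every $L$-aggregated rule with $L\ge3$ stops within these error terms of the optimal cost, for all $K$, all $\pi$ and all $\delta\le1/4$. We also give a uniform bound for $L=2$.
\item[(iii)] \textbf{A Certified Constant-Time Rule}. The same cost is attained by comparing the leader with the runner-up and with one deterministic curve. This rule is $\delta$-correct and never evaluates a posterior.
\end{itemize}

In short, the tail of the prior affects how long one must sample, but the observed tail counts can be discarded at no first-order cost, however many there are.

\subsection{Related Literature}

The closest work is \citet{hmz}, from which we take the model and the aggregated rules. Without a prior, the optimal rate for a fixed distribution is due to \citet{shah} and \citet{jain}. \citet{ota} give prior-free certificates for the mode over possibly infinite answer sets, together with minimax bounds. \citet{grey} find the optimal fixed-distribution rate when each response reveals a probability vector. These papers do not determine the cost under a known prior.

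Posterior thresholds over the permutations of a known configuration go back to \citet{bks}. For a fixed finite set of hypotheses, expansions finer than \eqref{eq:source} and bounded-excess optimality results are available \citep{lorden,dtv,liusong}. Their remainders depend on the set of hypotheses, which here has up to $K!$ elements. They are more precise than our theorem for a single prior, but they are not uniform over priors. To our knowledge, no earlier result gives the leading constant uniformly, even for the exact posterior.

Several of our ingredients have precedents. Stopping on the leader's count or on its lead is classical \citep{cs,alam,lr}, and our rule combines the two with a new calibration. For a flat tail and a small gap, our formula reduces to the decision-feedback exponent for orthogonal signals \citep{viterbi,forney}. Saving a factor $1-\delta$ by giving up at random is a device used by \citet{ppv}. \citet{simulator} prove bandit lower bounds over permutations of an instance, and Lemma~\ref{lem:hide} is a truncated second-moment argument of the kind used by \citet{hv}. The new steps are a three-way exchange of labels, which handles arbitrary tails in the lower bound, and a comparison that transfers the upper bound to the aggregated posteriors.

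\subsection{Organization}

Section~\ref{sec:model} sets up the problem and defines the characteristic time. Section~\ref{sec:main} gives the new rule and the main theorem, and Section~\ref{sec:conclusion} lists the remaining limitations. The theorem is proved in Appendix~\ref{app:main} and the supporting lemmas in Appendix~\ref{app:aux}.

\section{Optimal Stopping under a Known Prior}\label{sec:model}

\subsection{Model Formulation}

Answers are drawn IID from $\{a_k\}_{k=1}^K$, $K\ge2$, with probabilities $p_1>p_2\ge\cdots\ge p_K>0$. Throughout, $0<\delta\le1/4$ and
\[
\ell:=\log(1/\delta),\qquad I:=(p_1-p_2)\log(p_1/p_2).
\]
Let $N_k(n)$ be the number of appearances of $a_k$ in the first $n$ samples. Let $n_1\ge n_2\ge\cdots$ be these counts in decreasing order, padded with zeros.

\paragraph{Observation Model} A \emph{policy} knows $\pi$ and $\delta$, sees which of the sampled answers are equal, and may use independent randomness. It stops at an almost surely finite time $\tau\ge1$ and returns an answer $a_J$ that it has seen. Since it sees only equalities, its behavior commutes with any relabeling of the answers. It is \emph{$\delta$-correct} if $\PP(J\ne1)\le\delta$. Our benchmark is
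\[
\OPT=\OPT(\pi,\delta):=\inf\{\EE[\tau]:(\tau,J)\text{ is a $\delta$-correct policy}\}.
\]

\paragraph{Stopping Rule} At time $n$, let $H_1$ be the event that the most frequent answer, with ties broken uniformly at random, is $a_1$. The aggregated state $\mathcal C_n^L$ of \citet{hmz} is equivalent to $(n_1,\dots,n_{L-1})$, and their rule stops at
\[
n^{\star,L}:=\inf\{n\ge1:\PP(H_1\mid\mathcal C_n^L)\ge1-\delta\}.
\]
For $L\ge K$ this is the exact-posterior rule $n^\star$.

\subsection{The Characteristic Time}

Let $h(a,b):=a\log(a/b)-a+b$ be the divergence between Poisson distributions with means $a$ and $b$. Define $T>0$ and $x\in[p_2,p_1)$ by
\begin{equation}\label{eq:T}
\sum_{j=2}^K e^{-Th(x,p_j)}=1,\qquad\qquad
e^{-Th(x,p_1)}\sum_{j=2}^K e^{-Th(p_1,p_j)}=\delta .
\end{equation}
Informally, the first equation says that the largest wrong count after $T$ samples is about $Tx$. The second prices an error that looks like a success: the mode falls to the count $Tx$ while some wrong answer rises to $Tp_1$. For $L=2$ we also define $T_2>0$ by
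\begin{equation}\label{eq:T2}
\sum_{j=2}^K e^{-T_2\KL(p_1\|p_j)}=\delta .
\end{equation}

\begin{lemma}\label{lem:T}
System \eqref{eq:T} has a unique solution. It satisfies $T\ge\ell/I$ and $T_2\le T+\ell/I\le 2T$. If $p_1,p_2$ are fixed and $\delta\to0$, then $T/\ell\to1/I$ uniformly in $K$ and in $p_3,\dots,p_K$.
\end{lemma}

\begin{example}\label{ex:flat}
Let $p_2=\cdots=p_K$, $p_1=(1+\epsilon)p_2$ and $\nu:=\log(K-1)$. Then \eqref{eq:T} becomes $Th(x,p_2)=\nu$ and $T(p_1-x)\log(p_1/p_2)=\ell$. Since $h(x,p_2)=(1+O(\epsilon))(x-p_2)^2/(2p_2)$, we obtain
\[
T=(1+O(\epsilon))\,\frac{\ell+\nu+\sqrt{\nu^2+2\nu\ell}}{I}
\]
as $\epsilon\to0$, uniformly in $K$ and $\delta$. With $K-1=1/\delta$, this is $2+\sqrt3$ times the value $\ell/I$ in \eqref{eq:source}. Simply replacing $\ell$ by $\log(K/\delta)$ would predict a factor of $2$.
\end{example}

\section{Efficient Stopping from the Top Two Counts}\label{sec:main}

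\subsection{Algorithm Design and Computational Issues}

We add to the race a deterministic \emph{pacemaker}, whose count at time $n$ is
\[
b_n:=Tx+v\,(n-T)_+,\qquad v:=\frac{p_1-p_2}{\log(p_1/p_2)} .
\]
The \emph{paced lead rule} returns the leader once it is far enough ahead of both the runner-up and the pacemaker:
\begin{equation}\label{eq:rule}
\hat n:=\inf\bigl\{n\ge1:\ n_1-\max\{n_2,b_n\}\ge T(p_1-x)\bigr\}.
\end{equation}
It depends on the data only through $n$ and $\mathcal C_n^3$. The pair $(T,x)$ is found once, before sampling, by nested bisection with $O(K)$ operations per evaluation. With the counts kept in a table, each sample then needs $O(1)$ operations. For comparison, the dynamic program of \citet{hmz} has the bound $O(K^3n^2)$ per sample at $L=3$.

\subsection{Statistical Guarantees}

Our error terms are expressed through
\[
R:=\sqrt{T/I}\ \le\ T/\sqrt{\log(1/\delta)},
\]
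where the inequality follows from Lemma~\ref{lem:T}.

\begin{theorem}[Uniform Stopping Time under a Known Prior]\label{thm:main}
There is a universal constant $C$ such that the following hold for every $K\ge2$, every prior $\pi$ and every $\delta\in(0,1/4]$.
\begin{itemize}
\item[(a)] For the optimal policy: $\OPT\ge T/6$, and
\[
(1-\delta)T-CR\ \le\ \OPT\ \le\ (1-\delta)T+CR+1/p_1 .
\]
\item[(b)] For every $L\ge3$: $\ \EE[n^{\star,L}]\le T+CR+1/p_1$.
\item[(c)] For $L=2$: $\ \EE[n^{\star,2}]\le T_2+CR+1/p_1$.
\item[(d)] For the paced lead rule: it is $\delta$-correct, and $\EE[\hat n]\le T+CR+1/p_1$.
\end{itemize}
\end{theorem}

\begin{corollary}[Uniform Optimality]\label{cor:main}
There is a universal constant $C'$ such that, for all $K$, $\pi$, $\delta\le1/4$ and $L\ge3$,
\[
\max\bigl\{\EE[n^{\star,L}],\ \EE[\hat n]\bigr\}\ \le\ \Bigl(1+\frac{C'}{\sqrt{\log(1/\delta)}}\Bigr)\OPT(\pi,\delta)+\frac1{p_1}.
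\]
In particular, both costs are within a universal factor of $\OPT(\pi,\delta)$.
\end{corollary}

The main difficulty is the lower bound in (a). The usual alternative swaps the mode with a wrong answer $a_j$, which pushes the count of the mode down to $Tp_j$. This is wasteful, because the mode is already lost among the wrong answers at the higher count $Tx$. We show that raising the rate of a suitably random tail answer almost to $x$ cannot be detected. That answer then serves as the third label in a cyclic exchange, which gives the exponent in \eqref{eq:T}.

\begin{remark}
For a fixed prior, $T\sim\ell/I$ and $T_2\sim\ell/\KL(p_1\|p_2)$, so (b) and (c) give the rates in \eqref{eq:source} as upper bounds. Theorem~\ref{thm:main} needs no relation between $K$ and $\delta$. Along any sequence of instances with $\delta\to0$ and $p_1T\to\infty$, it gives $\OPT\sim\EE[\hat n]\sim T$. It is also sharp at fixed confidence: $\OPT\sim(1-\delta)T$ whenever $IT\to\infty$ and $p_1T\to\infty$, as in Example~\ref{ex:flat} with $K\to\infty$.
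\end{remark}

\begin{remark}
The term $1/p_1$ is the mean wait for one appearance of the mode, and it cannot be removed from Corollary~\ref{cor:main}. Take $K=2$, $p_2=2\delta$ and $\delta\to0$. Then $n^\star\ge2$. Consider the policy that stops after one sample with probability $1/3$ and otherwise waits for a lead of two. Its error is $2\delta/3+O(\delta^2)$ and its cost tends to $5/3$.
\end{remark}

\begin{remark}\label{rem:valid}
For $L<K$ the states $\mathcal C_n^L$ do not generate an increasing sequence of $\sigma$-fields. Calibration of the posterior at each fixed $n$ therefore does not by itself make $n^{\star,L}$ $\delta$-correct, and we do not claim that it is. Part (d) supplies this guarantee using the same state. One may also stop at the first time that the posterior threshold and the inequality in \eqref{eq:rule} both hold. The proof shows that this rule is $\delta$-correct and obeys the bound in (b).
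\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined the cost of identifying the mode under a known prior, with a sharp leading term and error bounds that are uniform over all priors. The two largest counts suffice to attain this cost, and they can be used without computing a posterior.

Three limitations remain. (i) Calibration: for the unmodified rules with $L<K$ we prove upper bounds on the stopping time only, and uniform control of their error is open. (ii) Constants: the value of $C$ given by our proof is in the hundreds, and we have not compared the rules experimentally. (iii) Uncertain priors: we treat a known $\pi$, and a uniform theory for mixtures of priors remains to be developed.

\appendix

\section{Appendix: Proof of Main Results}\label{app:main}

The letter $C$ denotes a universal constant that may change from line to line. For $2\le j\le K$, put
\[
\lambda_j:=\log\frac{p_1}{p_j},\qquad h_j:=h(p_1,p_j),\qquad d_j:=\KL(p_1\|p_j),
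\]
and put $\lambda_0:=\log(p_1/x)$ and $h_0:=h(x,p_1)$. By \eqref{eq:T}, both
\[
\alpha_j:=e^{-Th(x,p_j)}\qquad\text{and}\qquad \omega_j:=\delta^{-1}e^{-T(h_0+h_j)}
\]
are probability vectors on $\{2,\dots,K\}$.

We use some elementary properties of $h$. For $a,b,c>0$,
\begin{equation}\label{eq:h1}
h(a,b)\ge(\sqrt a-\sqrt b)^2,\qquad h(a,c)=h(a,b)+h(b,c)+(a-b)\log(b/c).
\end{equation}
The inequality follows from $\log(a/b)\ge2(1-\sqrt{b/a})$. For $a\ge b$,
\begin{equation}\label{eq:h2}
(a-b)^2\le2a\,h(a,b),\qquad b\log^2(a/b)\le2h(b,a),\qquad h(b,a)\le\min\{a,h(a,b)\}.
\end{equation}
These follow from $-\log(1-w)\ge w+w^2/2$, from $e^w\ge1+w+w^2/2$ (both for $w\ge0$), and from $(a+b)\log(a/b)\ge2(a-b)$. Since $I=h_2+h(p_2,p_1)$ and $d_j=h_j+h(1-p_1,1-p_j)$, we get
\begin{equation}\label{eq:order}
h_0\le h(p_2,p_1)\le I/2\le h_2\le h_j\le d_j .
\end{equation}
Lemma~\ref{lem:T} gives $TI\ge\ell>1$, so $1/I\le R$.

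We also use three standard facts. Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches $a$ with probability at most $1/a$. Wald's identity gives $\EE[N_1(\tau)]=p_1\EE[\tau]$ for every stopping time $\tau$. Finally, a Poisson variable with mean $b$ is at least $a\ge b$, or at most $a\le b$, with probability at most $e^{-h(a,b)}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the upper bounds first and the lower bounds afterwards.

\medskip\noindent\textbf{Preparation for the upper bounds.}
Let $\gamma_j:=\log\frac{1-p_j}{1-p_1}$ and $\mu_j:=\lambda_j+\gamma_j$, so that $d_j=p_1\mu_j-\gamma_j$. Define the scores
\[
Z_n:=\lambda_2\bigl[n_1-\max\{n_2,b_n\}-T(p_1-x)\bigr],\qquad
Z_n':=\mu_2(n_1-T_2p_1)-\gamma_2(n-T_2)_+ .
\]
Thus $\hat n=\inf\{n\ge1:Z_n\ge0\}$. Let $S_m$ be the time of the $m$-th appearance of $a_1$. We need three lemmas, which are proved in Appendix~\ref{app:aux}.

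\begin{lemma}\label{lem:error}
For $s\ge0$, let $\mathcal W_j(s)$ be the event that $N_j(n)=n_1$ and $Z_n\ge s$ for some $n$. Then $\sum_{j\ge2}\PP(\mathcal W_j(s))\le\delta e^{-s}$. The same holds with $Z'$ in place of $Z$.
\end{lemma}

\begin{lemma}\label{lem:growth}
If $m$ is an integer and $u:=m/p_1>T$, then
\[
\PP\Bigl(Z_{S_m}<\frac{h_2(u-T)}3\Bigr)\le2q(u),\qquad q(u):=\exp\Bigl(-\frac{h_2(u-T)^2}{36u}\Bigr).
\]
The same holds with $(Z',T_2,d_2)$ in place of $(Z,T,h_2)$.
\end{lemma}

\begin{lemma}\label{lem:transfer}
Let $\varepsilon_n^L:=1-\PP(H_1\mid\mathcal C_n^L)$. For $L\ge3$, $m\ge1$ and $s\ge0$,
\[
\PP\bigl(\varepsilon^L_{S_m}>\delta,\ Z_{S_m}\ge s\bigr)\le2e^{-s}.
\]
The same holds for $L=2$ with $Z'$ in place of $Z$.
\end{lemma}

Suppose that a stopping time $\tau$ and a number $T'\ge T$ satisfy
\begin{equation}\label{eq:tail}
\PP(\tau>S_m)\le4q(m/p_1)\qquad\text{whenever }m/p_1>T'.
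\end{equation}
Let $\varphi$ equal $1$ on $[0,T']$ and $\min\{1,4q\}$ on $(T',\infty)$. This function is nonincreasing. Since $N_1(\tau)>m$ implies $\tau>S_m$, Wald's identity gives
\[
\EE[\tau]=\frac1{p_1}\sum_{m\ge0}\PP(N_1(\tau)>m)\le\frac1{p_1}\sum_{m\ge0}\varphi(m/p_1)\le\frac1{p_1}+T'+4\int_T^\infty q(u)\,du .
\]
We have $q(T+w)\le e^{-h_2w^2/(72T)}+e^{-h_2w/72}$, so the integral is at most $8\sqrt{T/h_2}+72/h_2\le CR$. Hence \eqref{eq:tail} implies
\begin{equation}\label{eq:mean}
\EE[\tau]\le T'+CR+1/p_1 .
\end{equation}

\medskip\noindent\textbf{Part (d).}
An error implies $\mathcal W_j(0)$ for some $j\ge2$, so Lemma~\ref{lem:error} bounds the error probability by $\delta$. Lemma~\ref{lem:growth} gives \eqref{eq:tail} for $\hat n$ with $T'=T$.

\medskip\noindent\textbf{Parts (b) and (c).}
Let $L\ge3$, $u=m/p_1>T$ and $s=h_2(u-T)/3$, so that $e^{-s}\le q(u)$. By Lemmas~\ref{lem:growth} and~\ref{lem:transfer}, with probability at least $1-4q(u)$ we have both $Z_{S_m}\ge0$ and $\varepsilon^L_{S_m}\le\delta$. This gives \eqref{eq:tail} with $T'=T$ for $n^{\star,L}$, and also for the combined rule of Remark~\ref{rem:valid}. For $L=2$, repeat the argument with $(Z',T_2,d_2)$. The remainder is again at most $CR$, because $T_2\le2T$ and $d_2\ge I/2$.

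\medskip\noindent\textbf{The upper bound in (a).}
Let $s_0:=\sqrt{TI}$, and consider the rule that returns the leader as soon as $Z_n\ge s_0$. Its error is at most $\delta e^{-s_0}$. It satisfies \eqref{eq:tail} with $T'=T+3s_0/h_2\le T+6R$.

With probability $\rho:=\delta(1-e^{-s_0})$ return the first sample, and otherwise run this rule. The resulting policy is $\delta$-correct. By \eqref{eq:mean} and $1\le1/p_1$, its cost is at most $(1-\rho)T+CR+1/p_1$. Finally, $(1-\rho)T\le(1-\delta)T+T/s_0=(1-\delta)T+R$.

\medskip\noindent\textbf{The bound $\OPT\ge T/6$.}
For the rest of the proof, fix a $\delta$-correct policy with $\EE[\tau]<\infty$. Let $e_j:=\PP(J=j)$. Exchanging the probabilities of $a_1$ and $a_j$ exchanges $e_1$ and $e_j$ and leaves the other output probabilities unchanged. The divergence per sample between the two models is $(p_1-p_j)\lambda_j\le2h_j$. Wald's identity for the log-likelihood ratio and the data-processing inequality give
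\[
2h_j\,\EE[\tau]\ge(e_1-e_j)\log\frac{e_1}{e_j}\ge\frac12\log\frac3{4e_j}.
\]
Summing over $j\ge2$, we get $\sum_je^{-4h_j\EE[\tau]}\le4\delta/3\le\delta^{2/3}$. Therefore
\[
\sum_je^{-6h_j\EE[\tau]}\le\Bigl(\sum_je^{-4h_j\EE[\tau]}\Bigr)^{3/2}\le\delta\le\sum_je^{-Th_j},
\]
which forces $6\,\EE[\tau]\ge T$.

\medskip\noindent\textbf{The sharp lower bound in (a).}
Let $\Lambda:=Th_2$. We claim that, for every $\eta\in(0,1)$,
\begin{equation}\label{eq:claim}
\PP\bigl(J=1,\ N_1(\tau)\le(1-\eta)p_1T\bigr)\le\frac8{z^2},\qquad z:=\frac{\eta\sqrt\Lambda}{32}.
\end{equation}
The claim suffices, because Wald's identity then gives
\[
\EE[\tau]\ge T\int_0^1\PP\bigl(J=1,\ N_1(\tau)>(1-\eta)p_1T\bigr)\,d\eta
\ge(1-\delta)T-T\int_0^1\min\Bigl\{1,\frac{8192}{\eta^2\Lambda}\Bigr\}\,d\eta,
\]
and the last term is at most $CT/\sqrt\Lambda\le CR$.

To prove \eqref{eq:claim} we may assume $z\ge2$. We may also assume $m:=\lfloor(1-\eta)p_1T\rfloor\ge1$, since the returned answer has been seen.

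\smallskip\noindent\emph{Step 1: continuous time.}
Let the samples arrive at the jumps of an independent Poisson process of rate one. From now on $N_k(t)$ counts the appearances of $a_k$ up to time $t$. The $N_k$ are independent Poisson processes with rates $p_k$. The policy ignores the arrival times, and it can be run on any vector of positive rates. Let $\sigma$ be the time at which it stops, and set
\[
\bar t:=\bigl(\sqrt T+z/\sqrt{p_1}\bigr)^2,\qquad E_j:=\{\sigma\le\bar t,\ J=j,\ N_j(\sigma)\le m\}\quad(1\le j\le K).
\]
By \eqref{eq:h1}, $\PP(N_1(\bar t)\le p_1T)\le e^{-z^2}$. Hence
\begin{equation}\label{eq:step1}
\PP\bigl(J=1,\ N_1(\sigma)\le m\bigr)\le\PP(E_1)+e^{-z^2},
\end{equation}
and the left side is the probability in \eqref{eq:claim}.

\smallskip\noindent\emph{Step 2: exchanging three labels.}
Let $j_0$ be the least index with $\sum_{j=2}^{j_0}\alpha_j\ge1/2$, and put
\[
y_0:=\bigl(\max\{0,\sqrt x-2z/\sqrt T\}\bigr)^2 .
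\]
Fix $j\in\{2,\dots,j_0\}$ and let $y:=\max\{p_j,y_0\}\in(0,x]$. Let $\QQ_j$ be the law under which $a_1$ has rate $y$, $a_j$ has rate $p_1$, and all other rates are unchanged. We show that
\begin{equation}\label{eq:step2}
\QQ_j(E_j)\ge\PP(E_1)-4e^{-z^2}.
\end{equation}

If $p_j\ge y_0$, then $\QQ_j$ is $\PP$ with labels $1$ and $j$ exchanged, so $\QQ_j(E_j)=\PP(E_1)$.

Suppose instead that $p_j<y_0$. Then $p_{j_0}<y_0$, and \eqref{eq:h1} gives $\alpha_{j_0}\le e^{-4z^2}\le1/4$. By the minimality of $j_0$, the set $\mathcal U:=\{j_0+1,\dots,K\}$ has mass $\alpha(\mathcal U):=\sum_{k\in\mathcal U}\alpha_k\ge1/4$. The next lemma, proved in Appendix~\ref{app:aux}, applies in this situation.

\begin{lemma}\label{lem:hide}
Let $\mathbb M$ be a law of independent Poisson processes in which each $k\in\mathcal U$ has rate $p_k$, and let $\xi\in[p_{j_0},y_0]$. Let $\mathbb M^\xi$ be the mixture obtained by drawing $k\in\mathcal U$ with probability $\alpha_k/\alpha(\mathcal U)$ and changing its rate to $\xi$. On the time interval $[0,\bar t]$, the total variation distance between $\mathbb M$ and $\mathbb M^\xi$ is at most $2e^{-z^2}$.
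\end{lemma}

Given the drawn index $k$, the labels $(1,j,k)$ have rates $(p_1,p_j,y_0)$ under $\PP^{y_0}$ and rates $(y_0,p_1,p_j)$ under $\QQ_j^{p_j}$. All other rates agree. The relabeling $1\mapsto j\mapsto k\mapsto1$ carries the first law to the second and $E_1$ to $E_j$. Averaging over $k$ gives $\PP^{y_0}(E_1)=\QQ_j^{p_j}(E_j)$. Two applications of Lemma~\ref{lem:hide} now prove \eqref{eq:step2}.

\smallskip\noindent\emph{Step 3: change of measure.}
Write $\tilde\lambda:=\log(p_1/y)$, $\tilde h:=h(y,p_1)$ and $\kappa:=h_j+\tilde h$. Note that $T\kappa\ge\Lambda$. The log-likelihood ratio of $\QQ_j$ to $\PP$ up to time $t$ is
\[
Y(t)=\lambda_jN_j(t)-\tilde\lambda N_1(t)-t(y-p_j)=\frac{\kappa}{p_1}N_j(t)+X(t),
\]
where
\[
X(t):=\frac{p_1-p_j-\tilde h}{p_1}\bigl(N_j(t)-p_1t\bigr)-\tilde\lambda\bigl(N_1(t)-yt\bigr).
\]
Under $\QQ_j$, $X$ is a martingale with independent increments. By \eqref{eq:h2}, its variance per unit time is
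\[
\frac{(p_1-p_j-\tilde h)^2}{p_1}+y\tilde\lambda^2\le\frac{(p_1-p_j)^2+\tilde h^2}{p_1}+2\tilde h\le3\kappa .
\]
On $E_j$, the time $\sigma$ precedes the $(m+1)$-th arrival of $a_j$. That arrival time has $\QQ_j$-mean $(m+1)/p_1\le2T$. Doob's maximal inequality, applied to the square of $X$ stopped at that arrival, gives
\begin{equation}\label{eq:doob}
\QQ_j\bigl(E_j,\ X(\sigma)>\eta T\kappa/2\bigr)\le\frac{6T\kappa}{(\eta T\kappa/2)^2}\le\frac{24}{\eta^2\Lambda}\le\frac1{z^2}.
\end{equation}
On the rest of $E_j$,
\[
Y(\sigma)\le(1-\eta/2)T\kappa\le Th_j+T\tilde h-\eta\Lambda/2 .
\]

We next compare $\tilde h$ with $h_0$. On $(0,\sqrt{p_1})$, the derivative of $w\mapsto\sqrt{h(w^2,p_1)}$ has absolute value $w\log(p_1/w^2)/\sqrt{h(w^2,p_1)}$, which is at most $\sqrt2$ by \eqref{eq:h2}. Since $0\le\sqrt{Tx}-\sqrt{Ty}\le2z$ and $Th_0\le\Lambda$,
\[
T\tilde h\le\bigl(\sqrt{Th_0}+2\sqrt2\,z\bigr)^2\le Th_0+4\sqrt2\,z\sqrt\Lambda+8z^2\le Th_0+\eta\Lambda/4 .
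\]
So $e^{-Y(\sigma)}\ge\delta\omega_je^{\eta\Lambda/4}$ on this part of $E_j$. Because $\PP(E_j)=\EE_{\QQ_j}[e^{-Y(\sigma)}\mathbf 1_{E_j}]$, inequalities \eqref{eq:step2} and \eqref{eq:doob} yield
\begin{equation}\label{eq:step3}
\PP(E_j)\ge\delta\,\omega_j\,e^{\eta\Lambda/4}\bigl(\PP(E_1)-4e^{-z^2}-z^{-2}\bigr)_+\qquad(2\le j\le j_0).
\end{equation}

\smallskip\noindent\emph{Step 4: summing over the wrong answers.}
By \eqref{eq:h1}, $\omega_j/\alpha_j$ is proportional to $p_j^{T(p_1-x)}$, so it is nonincreasing in $j$. Both vectors sum to one, and hence $\sum_{j=2}^{j_0}\omega_j\ge\sum_{j=2}^{j_0}\alpha_j\ge1/2$. The events $E_2,\dots,E_{j_0}$ are disjoint and each is an error, so their probabilities sum to at most $\delta$. Summing \eqref{eq:step3} gives
\[
\PP(E_1)\le2e^{-\eta\Lambda/4}+4e^{-z^2}+z^{-2}.
\]
Since $\eta\Lambda/4\ge z^2$, the right side of \eqref{eq:step1} is at most $7e^{-z^2}+z^{-2}\le8/z^2$. This proves \eqref{eq:claim} and the theorem.
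\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By part (a), together with $R\le T/\sqrt\ell$ and $\delta\le1/\sqrt\ell$,
\[
T+CR\le\OPT+\delta T+2CR\le\OPT+\frac{(1+2C)T}{\sqrt\ell}\le\Bigl(1+\frac{6(1+2C)}{\sqrt\ell}\Bigr)\OPT .
\]
Now apply (b) and (d). For the last assertion, a $\delta$-correct policy sees $a_1$ with probability at least $3/4$. Wald's identity then gives $1/p_1\le\frac43\OPT$.
\end{proof}

\section{Appendix: Proof of Auxiliary Results}\label{app:aux}

Two observations are used repeatedly. First, for any $\xi_1,\dots,\xi_K>0$, the process
\begin{equation}\label{eq:super}
\prod_{k=1}^K(\xi_k/p_k)^{N_k(n)}e^{-n(\xi_k-p_k)}
\end{equation}
is a supermartingale started at $1$. Indeed, its one-step factor has mean $\Xi e^{1-\Xi}\le1$, where $\Xi=\sum_k\xi_k$. Second, $(a-b)/\log(a/b)=\int_0^1a^wb^{1-w}\,dw$ is increasing in $a$ and in $b$. Hence
\begin{equation}\label{eq:logmean}
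0\le\xi-p_k\le v\log(\xi/p_k)\qquad(k\ge2,\ p_2\le\xi\le p_1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:T}]
Let $G_t(y):=\sum_{j\ge2}e^{-th(y,p_j)}$. For $t>0$, this function decreases strictly on $[p_2,\infty)$ from a value of at least $1$ to $0$. So $G_t(x_t)=1$ for a unique $x_t\ge p_2$, and $x_t$ is continuous and nonincreasing in $t$. Let $t_0\ge0$ solve $G_{t_0}(p_1)=1$. Then $x_t<p_1$ exactly when $t>t_0$. On $(t_0,\infty)$ the function
\[
\Phi(t):=th(x_t,p_1)-\log G_t(p_1)
\]
is continuous, strictly increasing and unbounded. It tends to $0$ as $t\downarrow t_0$: if $K=2$ then $t_0=0$ and $x_t=p_2$, and otherwise $x_t\to p_1$. Thus $\Phi(T)=\ell$ has a unique solution, which gives the unique solution of \eqref{eq:T}.

Keeping only $j=2$ in the second equation of \eqref{eq:T} gives $\ell\le T(h_0+h_2)\le TI$.

By \eqref{eq:h1} and \eqref{eq:h2}, $h_j\ge h(p_1,x)+h(x,p_j)\ge h_0+h(x,p_j)$. Hence $G_T(p_1)\le e^{-Th_0}$, and \eqref{eq:T} gives $Th_0\le\ell/2$. Using \eqref{eq:order},
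\[
\sum_{j\ge2}e^{-(T+\ell/I)d_j}\le e^{-\ell/2}G_T(p_1)\le e^{-Th_0}G_T(p_1)=\delta .
\]
This proves $T_2\le T+\ell/I$.

Finally, fix $p_1,p_2$ and $y>p_2$. If $t(y-p_2)\ge1$, then $p\mapsto e^{-th(y,p)}/p$ is nondecreasing on $(0,p_2]$, because its logarithmic derivative is $(t(y-p)-1)/p$. Since $\sum_jp_j\le1$,
\[
e^{-th(y,p_2)}\le G_t(y)\le e^{-th(y,p_2)}/p_2 .
\]
As $\delta\to0$ we have $T\ge\ell/I\to\infty$. The last display then shows that $x\to p_2$ and $-T^{-1}\log G_T(p_1)\to h_2$, uniformly in $K$ and the tail. Therefore $\ell/T\to h(p_2,p_1)+h_2=I$ uniformly.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Fix $j\ge2$. Let $W_n$ be the process \eqref{eq:super} with $\xi_1=x$, $\xi_j=p_1$ and $\xi_k=p_k$ otherwise. Using $\lambda_j=\lambda_0+\log(x/p_j)$, we can write
\begin{align*}
\log W_n-T(h_0+h_j)={}&\lambda_0\bigl[N_j(n)-N_1(n)-T(p_1-x)\bigr]\\
&+\bigl(N_j(n)-Tp_1\bigr)\log(x/p_j)-(n-T)(x-p_j).
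\end{align*}
Suppose that $N_j(n)=n_1$ and $Z_n\ge s$. Then $N_1(n)\le n_2$, so the square bracket is at least $s/\lambda_2$. Also $N_j(n)-Tp_1\ge s/\lambda_2+v(n-T)_+$. By \eqref{eq:logmean} with $\xi=x$, the right side is at least $s\lambda_j/\lambda_2\ge s$. Ville's inequality gives $\PP(\mathcal W_j(s))\le\delta\omega_je^{-s}$, and we sum over $j$.

For $Z'$, use the martingale $W_n':=\exp(\mu_jN_j(n)-\gamma_jn)$. The ratio $\gamma_j/\mu_j$ is the slope of the chord of the convex function $\log(1+e^w)$ between $\log\frac{p_j}{1-p_j}$ and $\log\frac{p_1}{1-p_1}$. Hence $\gamma_j/\mu_j\le\gamma_2/\mu_2$, and clearly $\mu_j\ge\mu_2$. If $N_j(n)=n_1$ and $Z_n'\ge s$, then
\[
\log W_n'-T_2d_j=\mu_j(n_1-T_2p_1)-\gamma_j(n-T_2)\ge\frac{\mu_j}{\mu_2}Z_n'\ge s .
\]
Ville's inequality and \eqref{eq:T2} complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Put $g:=h_2(u-T)$ and $\theta:=(u-T)/(6u)\in(0,1)$. Then $\exp(-\theta g/3+\theta^2uh_2)=q(u)$. We use twice the inequality $e^{\theta w}-1-\theta w\le\theta^2(e^w-1-w)$ for $w\ge0$.

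We first control $S_m$, a sum of $m$ independent copies of the geometric variable $S_1$. For $0\le c<-\log(1-p_1)$,
\[
\psi(c):=\log\EE\bigl[e^{c(S_1-1/p_1)}\bigr]=\log\frac{p_1}{e^{-c}-1+p_1}-\frac c{p_1}
=\sum_{i\ge1}\frac{(1-p_1)^i}{i}\bigl(e^{ic}-1-ic\bigr).
\]
The series gives $\psi(\theta c)\le\theta^2\psi(c)$. The closed form and $e^{-c}\ge1-c$ give $\psi(p_1-p_2)\le h_2/p_1$. By Markov's inequality,
\begin{equation}\label{eq:clock}
\PP\bigl((p_1-p_2)(S_m-u)>g/3\bigr)\le e^{-\theta g/3+\theta^2uh_2}=q(u).
\end{equation}

We next control all wrong answers at all times. Let $\xi:=xe^{\theta\lambda_0}\in[x,p_1]$. For $k\ge2$,
\[
\log(\xi/p_k)\ge\theta\lambda_0+\log(x/p_2)\ge\theta\lambda_2,\qquad
h(x,\xi)=x\bigl(e^{\theta\lambda_0}-1-\theta\lambda_0\bigr)\le\theta^2h_0 .
\]
By \eqref{eq:super}, $V_n:=\sum_{k\ge2}\alpha_k(\xi/p_k)^{N_k(n)}e^{-n(\xi-p_k)}$ is a supermartingale with $V_0=1$. The logarithm of its $k$-th term is
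\[
\bigl(N_k(n)-Tx\bigr)\log(\xi/p_k)-(n-T)(\xi-p_k)-Th(x,\xi).
\]
If $N_k(n)\ge b_n+g/(3\lambda_2)$, then by \eqref{eq:logmean} this is at least $\theta g/3-\theta^2Th_0\ge\theta g/3-\theta^2uh_2$. Ville's inequality gives
\begin{equation}\label{eq:field}
\PP\Bigl(\max_{k\ge2}N_k(n)\ge b_n+\frac g{3\lambda_2}\ \text{ for some }n\Bigr)\le q(u).
\end{equation}

At time $n=S_m$ we have $n_1\ge m=p_1u$ and $n_2\le\max_{k\ge2}N_k(n)$. Outside the events in \eqref{eq:clock} and \eqref{eq:field},
\[
Z_{S_m}\ge p_1\lambda_2(u-T)-(p_1-p_2)(S_m-T)_+-\frac g3\ge g-(p_1-p_2)(S_m-u)_+-\frac g3\ge\frac g3 .
\]

For $Z'$ and $u>T_2$, we have directly $Z'_{S_m}\ge d_2(u-T_2)-\gamma_2(S_m-u)_+$. The closed form gives $\psi(\gamma_2)=\mu_2-\gamma_2/p_1=d_2/p_1$. So \eqref{eq:clock} holds with $(\gamma_2,T_2,d_2)$ in place of $(p_1-p_2,T,h_2)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
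If $Z_{S_m}\ge s$ and the largest count at time $S_m$ exceeds $m$, then $\mathcal W_j(s)$ occurs for some $j\ge2$. This has probability at most $\delta e^{-s}$. It remains to show that $\sum_n\PP(S_m=n,B_n)\le e^{-s}$, where
\[
B_n:=\{n_1=m,\ \varepsilon_n^L>\delta,\ Z_n\ge s\}.
\]
The event $B_n$ is determined by $\mathcal C_n^L$. By the definition of $\varepsilon_n^L$,
\[
\delta\,\PP(B_n)\le\PP(B_n\cap H_1^c)\le\sum_{j\ge2}\PP\bigl(B_n,\ N_j(n)=m\bigr).
\]
Let $S_m^j$ be the time of the $m$-th appearance of $a_j$. Given all the counts at time $n$, the last sample is $a_j$ with probability $N_j(n)/n$. Hence, for every $j\ge1$,
\[
\PP(S_m^j=n,\ B_n)=\frac mn\,\PP\bigl(B_n,\ N_j(n)=m\bigr).
\]
Combining the last two displays gives
\[
\sum_n\PP(S_m=n,B_n)\le\sum_n\frac mn\PP(B_n)\le\frac1\delta\sum_{j\ge2}\sum_n\PP(S_m^j=n,B_n).
\]
For each $j\ge2$, the events $\{S_m^j=n\}\cap B_n$ are disjoint and contained in $\mathcal W_j(s)$. By Lemma~\ref{lem:error}, the right side is at most $e^{-s}$. The same proof applies to $L=2$, since $Z_n'$ is determined by $\mathcal C_n^2$.
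\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Expectations in this proof are under $\mathbb M$. On $[0,\bar t]$, the density of $\mathbb M^\xi$ with respect to $\mathbb M$ is
\[
D=\sum_{k\in\mathcal U}D_k,\qquad D_k:=\frac{\alpha_k}{\alpha(\mathcal U)}(\xi/p_k)^{N_k(\bar t)}e^{-\bar t(\xi-p_k)} .
\]
Let $D_k':=D_k\mathbf 1\{N_k(\bar t)\le Tx\}$ and $D':=\sum_{k\in\mathcal U}D_k'$.

Here $y_0>0$, so $\sqrt{Ty_0}=\sqrt{Tx}-2z$. Since $\xi\le y_0\le p_1$, we have $\sqrt{\bar t\xi}\le\sqrt{Ty_0}+z=\sqrt{Tx}-z$. The mean of $D-D'$ is the probability that a Poisson variable with mean $\bar t\xi$ exceeds $Tx$. By \eqref{eq:h1},
\[
\EE[D-D']=1-\EE[D']\le e^{-z^2}.
\]
Next, $\xi\ge p_k$, $\bar t\ge T$ and $\alpha(\mathcal U)\ge1/4$ give
\[
D_k'\le4\alpha_k(\xi/p_k)^{Tx}e^{-T(\xi-p_k)}=4e^{-Th(x,\xi)}\le4e^{-4z^2}.
\]
The $D_k'$ are independent and their means sum to at most $1$, so $\operatorname{Var}(D')\le4e^{-4z^2}$. Therefore
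\[
\EE|D-1|\le2\,\EE[D-D']+\sqrt{\operatorname{Var}(D')}\le4e^{-z^2}.
\]
The total variation distance is $\frac12\EE|D-1|\le2e^{-z^2}$.
\end{proof}

\end{document}
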